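\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\regret}{\operatorname{Regret}}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\title{The H\"older Exponent $1/6$ and Logarithmic Regret of Stochastic Gradient Algorithms with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how rough the noise coefficient of a decreasing step size stochastic gradient algorithm can be before logarithmic regret is lost. For nondegenerate uniformly mixing Gaussian noise, the critical H\"older exponent is $0$, $1/6$ or $1/4$, and an explicit condition on the covariances decides which. Every correlated noise in this class requires at least $1/6$. In every dimension, $1/6$ suffices when the covariance is separable. Below the critical exponent we find the exact worst case power of the regret.
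\end{abstract}

\section{Introduction}
This paper concerns the smoothness needed for finite sample bounds under correlated noise. Yin and Krishnamurthy \cite{YK} give a mean square error of order $1/n$, and hence logarithmic regret, for twice differentiable sample costs with mixing gradients and Hessians. For escape times they introduce the gradient model $\nabla C(\theta)+f(\theta)X_n$, where $X_n$ is Gaussian and mixing, and $f$ is bounded and continuous. We ask how regular $f$ must be for the regret bound to hold in this model. The algorithm is
\begin{equation}\label{alg}
\theta_{n+1}=\Big[\theta_n-\frac1n\big(\nabla C(\theta_n)+f(\theta_n)X_n\big)\Big]_G,\qquad n=1,2,\ldots
\end{equation}
Here $[\cdot]_G$ is projection onto a compact convex set $G\subset\R^d$ whose interior contains the minimizer $\theta^*$ of $C$. The initial point $\theta_1\in G$ is nonrandom.

With independent noise, $f$ needs no smoothness. With correlated noise, $\theta_n$ depends on $X_n$. If $f$ is H\"older of order $\gamma$, the usual perturbation argument \cite{BMP,KY} bounds the resulting bias by $n^{-\gamma}$, so it gives the rate $1/n$ only for $\gamma\ge1/2$. Likewise, the central limit theorem of Fort \cite[assumption A3(d)]{Fort} asks for an exponent above $1/2$, although almost sure convergence holds for every positive exponent \cite{AMP,FMSV}.

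We show that the worst case bias is $n^{-r\gamma}$, where $r$ depends only on the law of the noise. The part of the bias that is linear in the oscillations of $f$ always averages out. Our main finding is that the quadratic part cancels as well for a class of noises that we characterize, which includes all scalar noises. The cubic part, in contrast, cannot cancel for all $f$ unless the noise is independent. So the smoothness in \cite{YK} can be lowered as far as $\gamma=1/6$ in this model, and no correlated noise allows less.

\section{Assumptions}
A prime denotes transpose. We use the following conditions.
\begin{description}
\item[(A1)] $C$ is convex and twice continuously differentiable, and $\nabla C(\theta)=B(\theta-\theta^*)+O(|\theta-\theta^*|^{1+\alpha})$ for some $\alpha>0$. The symmetric matrix $B$ has smallest eigenvalue $\lambda>1/2$.
\item[(A2)] $X_n=\sum_{j=0}^qA_jW_{n-j}$, where the $W_n$, $n\in\mathbb Z$, are independent $N(0,I_d)$ vectors. The matrices $A_0$ and $\sigma=\sum_jA_j$ are invertible.
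\item[(A3)] $f:G\to\R^{d\times d}$ is H\"older of order $\gamma\in(0,1]$, its columns are gradients, and $f(\theta^*)$ is invertible.
\end{description}

\begin{rem}
(a) A stationary Gaussian sequence is uniformly mixing only if it is finitely dependent \cite[Section 17.3]{IL}. By the Wold decomposition, (A2) therefore describes all centered, stationary, uniformly mixing Gaussian sequences with nonsingular limit covariance.

(b) The gradient condition in (A3) says that \eqref{alg} uses the gradient of a sample cost. It is needed in our proof of the quadratic cancellation.
\end{rem}

\section{Main result}
Put $R_j=\E X_jX_0'$ and $S_j=X_0+\dots+X_{j-1}$. Call the noise \emph{balanced} if the matrix
\[
\cK(\eta)=\sum_{j\ge1}\E\{X_jX_0'\cos(\eta'S_j)\}
\]
is symmetric for every $\eta\in\R^d\setminus\{0\}$. Call it \emph{separable} if each $R_j$ is a scalar multiple of $R_0$.

\begin{prop}\label{sep}
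Under {\rm(A2)}, separable noise is balanced. The converse holds if $\E|S_j|^2$ is strictly increasing in $j$.
\end{prop}
\begin{proof}
Let $P_j=R_1+\dots+R_j$ and $V_j=\E S_jS_j'$. Gaussian integration gives
\[
\cK(\eta)=\sum_{j\ge1}\big[R_j-P_j\eta\eta'(R_0+P_{j-1})\big]\exp(-\eta'V_j\eta/2).
\]
The series converges because $V_j=j\sigma\sigma'+O(1)$, and the first claim follows.

For the converse, the numbers $\eta'V_j\eta$ are distinct for almost every $\eta$. Replace $\eta$ by $u\eta$ and let $u\to\infty$, treating the exponents in increasing order. This shows that each $P_j\eta\eta'(R_0+P_{j-1})$ is symmetric. Suppose $P_{j-1}=pR_0$, as is true for $j=1$. Then $V_j-V_{j-1}=(1+2p)R_0$, so $p>-1/2$. Hence $P_j\eta$ is parallel to $R_0\eta$ for all $\eta$, and $P_j$ is a multiple of $R_0$.
\end{proof}

Define
\[
r=\begin{cases}\infty&\text{if the $X_n$ are independent},\\
3&\text{if the noise is correlated and balanced},\\
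2&\text{if the noise is not balanced}.\end{cases}
\]

\begin{theorem}\label{upper}
Assume {\rm(A1)--(A3)}. There is a constant $K$ such that
\[
\E|\theta_n-\theta^*|^2\le Kn^{-\min\{1,\,2r\gamma\}},\qquad n\ge1.
\]
\end{theorem}

The exponent is attained for each individual noise law.

\begin{theorem}\label{lower}
Take any correlated noise satisfying {\rm(A2)}, and let $0<\gamma<1/(2r)$. Let $C(\theta)=|\theta|^2$ and $G=[-1,1]^d$. There are $f$ satisfying {\rm(A3)} and $c>0$ such that
\[
\sum_{n=N}^{2N}|\E\theta_n|^2\ge cN^{1-2r\gamma}\qquad\text{for infinitely many }N.
\]
\end{theorem}

Let $\regret_n=\sum_{k\le n}[C(\theta_k)-C(\theta^*)]$.

\begin{corollary}
Fix a noise satisfying {\rm(A2)} and $\gamma\in(0,1]$. Then $\E\regret_n=O(\log n)$ for all problems satisfying {\rm(A1)} and {\rm(A3)} if and only if $\gamma\ge1/(2r)$. For smaller $\gamma$, the expected regret is always $O(n^{1-2r\gamma})$, and for some problem it is not $o(n^{1-2r\gamma})$.
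\end{corollary}
\begin{proof}
On $G$ we have $C(\theta)-C(\theta^*)\le K|\theta-\theta^*|^2$, so summing Theorem~\ref{upper} gives the upper bounds. In Theorem~\ref{lower}, $\E C(\theta_n)\ge|\E\theta_n|^2$.
\end{proof}

For example, let $d=2$ and $X_n^i=W_n^i+c_iW_{n-1}^i$ with $c_i\in[0,1]$. The critical exponent is $0$ if $c_1=c_2=0$, it is $1/6$ if $c_1=c_2>0$, and it is $1/4$ if $c_1\ne c_2$. Theorem~\ref{lower} is a statement about algorithm \eqref{alg}: keeping only every $(q+1)$st observation would restore independence.

The proofs borrow several ideas. These are Gordin's martingale decomposition \cite{Gor}, perturbed test functions \cite{KY}, freezing a H\"older coefficient to gain Gaussian smoothing \cite{FP}, and dyadic estimates as in stochastic sewing \cite{Le}. Our change of coordinates is in the spirit of Zvonkin \cite{Zv}, with coefficients smoothed scale by scale as in a paraproduct \cite{Bony}. The examples are ratchets, in which correlated noise and a periodic medium produce a net drift; see \cite{Rei} for that effect and the role of symmetry in it.

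\section{Periodic Coefficients}
From now on $\theta^*=0$. Since $X$ and $-X$ have the same law, we give the noise in \eqref{alg} a plus sign. Let $\E_k$ be conditional expectation given $\{W_j:j<k\}$, and put $w_k=(W_{k-1},\dots,W_{k-q})$. We write $\|\cdot\|$ for the $L^2$ norm and $\br t=1+|t|$. The constants $c,K>0$ are generic, and $\lesssim$ means inequality up to such a constant.

A \emph{field} is a bounded continuous map $F:\R^d\to\R^{d\times d}$. It is a \emph{gradient field} if its columns are gradients. The \emph{chain of $F$} is $x_{j+1}=x_j+F(x_j)X_j$. Both theorems use the following expansion of its velocity.

\begin{lemma}\label{vel}
Let $\varphi(x)=\sum_{\omega\ne0}\varphi_\omega e^{\ii\omega'x}$ be a periodic field with finitely many frequencies. There are continuous functions $v_2,v_3$ of the invertible matrix $a$ such that, for $q<m\le1/\tau$, the chain of $a+\tau\varphi$ satisfies
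\[
\E_0(x_{m+1}-x_m)=\tau^2v_2(a)+\tau^3v_3(a)+O\big((\tau^4m^K+e^{-cm})\br{w_0}^K\big),
\]
uniformly in $x_0$ and locally uniformly in $a$. Moreover,
\begin{equation}\label{v2}
v_2(a)=\sum_\omega\ii\,\varphi_\omega\,\cK(a'\omega)\,\varphi_{-\omega}'\,\omega .
\end{equation}
If the noise is balanced and $\varphi$ is a gradient field, then $v_2=0$.
\end{lemma}
\begin{proof}
The left side equals $\tau\E_0\varphi(x_m)X_m$. Differentiating the recursion bounds the first four $\tau$-derivatives of $x_m$ by a fixed power of $Km\max_{j<m}\br{X_j}\prod_{j<m}(1+K\tau|X_j|)$. This gives the Taylor remainder.

To find the coefficients, expand $\varphi$ in frequencies and apply
\[
e^{\ii\omega'x_{j+1}}=e^{\ii\omega'x_j}\,e^{\ii\omega'aX_j}\sum_{l\ge0}\frac{(\ii\tau\,\omega'\varphi(x_j)X_j)^l}{l!}
\]
for $j=m-1,\dots,0$. Call step $j$ \emph{marked} if a summand with $l\ge1$ is used. Each term of order at most $\tau^3$ is a constant times at most three noise coordinates times
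\[
\exp\Big(\ii\omega_{-1}'x_0+\ii\sum_{j=0}^{m-1}\omega_j'aX_j\Big),
\]
where $\omega_j$ is the frequency to which step $j$ is applied. There are at most two marked steps. The frequency changes only at these steps, and the term vanishes unless $\omega_j\ne0$ at each of them. Thus $\omega_j\ne0$ from the earliest marked step onward, and $\omega_j=\omega_{-1}$ before it.

Call the number $\ell$ of nonzero $\omega_j$, $0\le j<m$, the \emph{length} of the term. Call the term \emph{closed} if $\omega_{-1}=0$. Except for at most $3q$ indices, the coefficient of $W_j$ in the phase is $\sigma'a'\omega_j$. So the phase has conditional variance at least $c(\ell-3q)$, and the term has conditional mean $O(e^{-c\ell}\br{w_0}^K)$.

The $O(m^2)$ terms that are not closed have length $m$. There are $O(\ell)$ closed terms of length $\ell$, and for $\ell\le m-q$ their conditional means do not depend on $m,x_0,w_0$. No term of order $\tau$ is closed. Summing the means of the closed terms over all lengths defines $v_2$ and $v_3$, and gives \eqref{v2}.

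For a gradient field, $\varphi_\omega=\omega z'$ and $\varphi_{-\omega}=\omega\bar z'$ with $z\in\mathbb C^d$. If $\cK$ is symmetric, then $z'\cK\bar z$ is real and every summand in \eqref{v2} is purely imaginary. Since $v_2$ is real, it vanishes.
\end{proof}

\section{Proof of Theorem~\ref{upper}}
For a large integer $N$, put $\delta=N^{-\gamma}$. Lowering $\gamma$ if necessary, we assume $\gamma\le1/(2r)$, so that $N^{-1/2}\le\delta^r$. For independent noise, instead take $q=0$ and $\gamma\le1/4$, and read $\delta^r$ as $N^{-1/2}$.

\para{Localization.}
By (A1) and compactness, $\theta'\nabla C(\theta)\ge c_0|\theta|^2$ on $G$ for some $c_0>0$. Let $p\ge4$ be even and $d_n=(\E|\theta_n|^p)^{1/p}$. Since $X_n$ is independent of $\theta_{n-q}$, comparison with $\theta_{n-q}$ and H\"older's inequality give
\[
\big|\E\,|\theta_n|^{p-2}\theta_n'f(\theta_n)X_n\big|\lesssim(d_n+1/n)^{p-1}n^{-\gamma}+(d_n+1/n)^{p-2}n^{-1}.
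\]
Projection does not increase $|\theta|$. Taylor's formula and Young's inequality therefore yield
\[
d_{n+1}^p\le\Big(1-\frac{pc_0}{2n}\Big)d_n^p+K_pn^{-1-p\gamma}.
\]
So $d_n\le K_pn^{-\min\{\gamma,c_0/4\}}$ for every such $p$.

Call an event \emph{negligible} if its probability is $O(N^{-p})$ for all $p$. Outside a negligible event, $|\theta_k|\le N^{-c}$, $|W_k|\le\log N$, and the projection is inactive, for all $N/2\le k\le3N$. On $[N,3N]$ we may thus drop the projection and alter the coefficients away from $0$. This changes the iterates by $O(N^{-p})$ in $L^2$.

Make $\nabla C$ bounded and Lipschitz in this way. Write $f=f(0)+\nabla\Psi$ with $\Psi(0)=0$, and multiply $\Psi$ by a smooth cutoff at a small fixed radius. Then $f$ is a $\gamma$-H\"older gradient field with values in a closed ball of invertible matrices. The multiples of these matrices by numbers in $[1/3,1]$ form a compact convex set $\cA$ of invertible matrices.

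Set
\[
x_k=N\theta_k,\quad f_N(x)=f(x/N),\quad\rho_k=N/k,\quad a_k=\rho_kf_N(x_k),\quad\mu_k=-\rho_k\nabla C(\theta_k).
\]
Then $x_{k+1}=x_k+a_kX_k+\mu_k$, and $f_N$ has H\"older constant $O(\delta)$. With $\beta=N^{-1/2}+\max_{N\le k\le2N}\|\theta_k\|$, we will prove
\begin{equation}\label{key}
\max_{N\le n\le2N}\Big\|x_n-x_N-\sum_{k=N}^{n-1}\mu_k\Big\|\lesssim N(\delta^r+\delta^{1/2}\beta).
\end{equation}

Let us first deduce the theorem. By \eqref{key} and (A1),
\[
\theta_n=\theta_N-\sum_{k=N}^{n-1}\frac{B\theta_k}{k}+\Delta_n,\qquad\max_n\|\Delta_n\|\le K\delta^r+o(\beta).
\]
Solving the linear recursion for $\theta_n-\Delta_n$ gives $\|\theta_n\|\le(N/n)^\lambda\|\theta_N\|+K\delta^r+o(\beta)$. Hence
\[
\beta\lesssim\|\theta_N\|+\delta^r,\qquad\|\theta_{2N}\|\le(2^{-\lambda}+o(1))\|\theta_N\|+K\delta^r.
\]
Since $\lambda>1/2$, iteration over dyadic $N$ gives $\beta\lesssim\delta^r$, which is the theorem. It remains to prove \eqref{key}.

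\para{Freezing the coefficient.}
Let $\xi_k=\sum_{j\ge k}\E_kX_j$, a linear function of $w_k$. Then $X_k=\sigma W_k+\xi_k-\xi_{k+1}$. For $y_k=x_k+a_k\xi_k$ we get
\begin{equation}\label{y}
y_{k+1}=y_k+a_k\sigma W_k+\mu_k+Z_k,\qquad Z_k=(a_{k+1}-a_k)\xi_{k+1},\qquad\|Z_k\|\lesssim\delta.
\end{equation}
For independent noise $Z_k=0$, and \eqref{key} follows.

In general, fix $k\le2N$ and a bounded number $l$ of steps. Put $t_j=x_{k+j}-x_k$ and $w=w_k$. If the coefficients $\mathbf a=(a_{k+j})$ and $\boldsymbol\mu=(\mu_{k+j})$ were deterministic, then $t=(t_1,\dots,t_l)$ would be an invertible affine function of $W=(W_k,\dots,W_{k+l-1})$. Denote the inverse by $W(t;\mathbf a,\boldsymbol\mu,w)$ and the Gaussian density of $t$ by $p(t;\mathbf a,\boldsymbol\mu,w)$. Conditioning one step at a time shows that, for the actual process,
\begin{equation}\label{dens}
\E_k\Phi(t,\mathbf a,W,w)=\int\Phi\big(t,\mathbf a,W(t;\mathbf a,\boldsymbol\mu,w),w\big)\,p(t;\mathbf a,\boldsymbol\mu,w)\,dt,
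\end{equation}
where $a_{k+j}$ and $\mu_{k+j}$ are inserted as functions of $t_j$.

For fixed $t$, both $W$ and $\log p$ are smooth in $(\mathbf a,\boldsymbol\mu,w)$, with derivatives bounded by polynomials in $(t,w)$. Also $|t|\lesssim\br w+|W|$, so $\int\br t^K\sup_{\mathbf a,\boldsymbol\mu}p\,dt$ is bounded by a polynomial in $w$. We can therefore vary the coefficients in \eqref{dens} without differentiating $f_N$.

In particular, suppose $\Phi$ and its first derivatives in $(\mathbf a,W)$ are bounded by $\eps$ times a polynomial. We have $|a_{k+j}-a_k|\lesssim\delta\br t$ and $|\mu_{k+j}|\lesssim|\mu_k|+|t|/N$. Hence replacing every $a_{k+j}$ by $a_k$ and $\boldsymbol\mu$ by $0$ changes \eqref{dens}, in $L^2$, by at most
\begin{equation}\label{freeze}
K\eps(\delta+\beta\log^KN).
\end{equation}
After this replacement, $x_{k+m}$ has the conditional law of $y_k+a_kT_m$ for $m\ge q$, with an independent copy of
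\[
T_m=\sigma(W_0+\dots+W_{m-1})-\xi_m.
\]

Let $s=q+1$. For a field $\varphi$ and $m\ge s$, define
\[
U_m[\varphi](y,a)=\E\{[\varphi(y+aT_{m+1})-\varphi(y+aT_m)]\xi_{m+1}\}.
\]
This is linear in $\varphi$ and vanishes on constants. For $0<b<1$ put
\[
|\varphi|_{x,b}=\sup_t\br t^{-b}|\varphi(x+t)|,\qquad[\varphi]_{x,b}=|\varphi-\varphi(x)|_{x,b}.
\]
For $a\in\cA$ and all $i,l\ge0$,
\begin{equation}\label{U}
|\partial_y^i\partial_a^lU_m[\varphi](y,a)|\lesssim|\varphi|_{x,b}\,(\sqrt m+|y-x|)^b\,m^{-(1+i)/2}.
\end{equation}
Indeed, let $T$ be $T_m$ or $T_{m+1}$. Its covariance is comparable to $mI$, and its covariance with $\xi_{m+1}$ is bounded. So $\E\{\xi_{m+1}\mid T\}$ is a matrix of size $O(1/m)$ applied to $T$. Writing the expectation as an integral over $y+aT$ and differentiating the kernel gives \eqref{U}.

\para{Averaging over long blocks.}
All blocks below lie in $[N,2N]$.

\begin{lemma}\label{avg}
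Let $\gamma/2<\kappa<1/2$ and $\nu\ge\beta$, and suppose that every block satisfies
\begin{equation}\label{Z}
\Big\|\sum_{k=n}^{n+m-1}Z_k\Big\|\lesssim\delta m^{(1+\gamma)/2}+m\nu.
\end{equation}
Let the functions $g_m$, $m\ge2s$, satisfy $g_{2m}(y,a)=\E g_m(y+\sqrt m\,a\sigma W_0,a)$ and
\begin{equation}\label{g}
|g_m|+|\partial_ag_m|+\sqrt m\,|\partial_yg_m|\lesssim\eps m^{-\kappa}\quad\text{on }\R^d\times\cA.
\end{equation}
Let $L_k$ be bounded matrices determined by $\{W_j:j<k\}$, with $|L_{n+m}-L_n|\lesssim\delta|y_{n+m}-y_n|^\gamma+m/N$. Let $\zeta_k$ be determined by $\{W_j:j\le k\}$, with $\|\zeta_k\|\lesssim\eps$. If $\|\E_n\zeta_{n+2s}-L_ng_{2s}(y_n,a_n)\|$ is bounded by \eqref{freeze}, then
\[
\Big\|\sum_{k=n}^{n+m-1}\zeta_k\Big\|\lesssim\eps m^{1-\kappa}+m\eps\big(\delta+\delta^{1-1/(2\kappa)}\nu\big).
\]
\end{lemma}
\begin{proof}
By \eqref{y} and \eqref{Z}, the increments of $x$ and $y$ over at most $m$ steps have norm $O(\sqrt m+m\nu)$. Put $d(m)=\delta m^{\gamma/2}+\sqrt m\,\nu$. Since $\delta m^{\gamma/2}\lesssim1$ and $m/N\lesssim\sqrt m\,\nu$, the corresponding increments of $a$ and $L$ have norm $O(d(m))$. A second use of \eqref{y} gives
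\[
\|y_{n+m}-y_n-a_n\sigma(W_n+\dots+W_{n+m-1})\|\lesssim\sqrt m\,d(m).
\]
By \eqref{g}, it follows that
\[
\|\E_nL_{n+m}g_m(y_{n+m},a_{n+m})-L_ng_{2m}(y_n,a_n)\|\lesssim\eps m^{-\kappa}d(m).
\]
Telescope over the lags $2s,4s,8s,\ldots$, stopping at the last one not exceeding $\min\{m,\delta^{-1/\kappa}\}$. This yields
\[
\|\E_{k-m}\zeta_k\|\lesssim\eps(m^{-\kappa}+\vartheta),\qquad\vartheta=\delta+\delta^{1-1/(2\kappa)}\nu;
\]
for $1\le m<2s$ the bound is trivial.

Let $z(m)$ be the largest norm of a sum of $\zeta_k$ over a block of length $m$. Split a block in half, and center the second half at its conditional mean. Orthogonality gives $z(2m)\le\sqrt2\,z(m)+K\eps(m^{1-\kappa}+m\vartheta)$. As $1-\kappa>1/2$, the claim follows for powers of two, and then for all $m$ by binary expansion.
\end{proof}

Take $\zeta_k=Z_k$, $L_k=\rho_kI$, $g_m=U_m[f_N]$, $\eps=\delta$ and $\kappa=(1-\gamma)/2$. We have $Z_k=\rho_k[f_N(x_{k+1})-f_N(x_k)]\xi_{k+1}+O(|\xi_{k+1}|/N)$, so \eqref{freeze} and \eqref{U} verify the hypotheses on $\zeta_k$ and $g_m$. Here $\delta^{1-1/(2\kappa)}\le\delta^{-1/2}$. Trivially \eqref{Z} holds with $\nu=\delta+\beta$. One application of the lemma improves this to $\nu=\delta^{3/2}+\beta$, and a second gives
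\begin{equation}\label{Z2}
\Big\|\sum_{k=n}^{n+m-1}Z_k\Big\|\lesssim\delta m^{(1+\gamma)/2}+m(\delta^2+\delta^{1/2}\beta).
\end{equation}
With \eqref{y}, this proves \eqref{key} for $r=2$.

\para{Perturbed coordinates for balanced noise.}
Now let $r=3$ and $\gamma\le1/6$. We remove the linear part of the bias by a change of coordinates, and then average the quadratic part.

Call a field $F$ \emph{admissible} if it has values in $\cA$ and $\gamma$-H\"older constant $O(\delta)$. Put
\[
F_m(y)=\E F(y+\sqrt m\,W_0),\qquad u_m(y)=U_m[F](y,F_m(y)).
\]
Thus $u_m$ predicts the bias $m$ steps ahead. We move the point $y$ along these predictions:
\[
z_s=y,\qquad z_{m+1}=z_m+u_m(z_m),\qquad H(y)=z_{N+1}.
\]
Let $M$ be the Jacobian matrix of $H$, and $\Pi(y,\tilde y)=M(y)^{-1}M(\tilde y)$. Define
\[
\Phi=\int_0^1\big[\Pi(y_0,y_0+u(y_1-y_0))-I\big](y_1-y_0)\,du+\Pi(y_0,y_s)Z_s,
\]
so that, identically,
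\begin{equation}\label{id}
H(y_1)-H(y_0)+M(y_s)Z_s-M(y_0)Z_0=M(y_0)\,(y_1-y_0-Z_0+\Phi).
\end{equation}
Let $\cI[F](x,w)$ be the mean of $\Phi$ for the chain of $F$ started at $(x_0,w_0)=(x,w)$. For that chain, $y_j$ and $Z_j$ are formed with $a_j=F(x_j)$. The construction has three properties.

\begin{itemize}
\item \emph{Property 1.} For admissible $F$,
\[
|H(y)-y|\lesssim\sqrt N,\quad|M-I|\lesssim\delta^{1/2},\quad|\nabla M|\lesssim\delta,\quad|M(y)-M(\tilde y)|\lesssim\delta|y-\tilde y|^\gamma.
\]
For $F=\rho f_N$ we also have $|\partial_\rho H|\lesssim\sqrt N$ and $|\partial_\rho M|\lesssim1$.
\item \emph{Property 2.} There is a quadratic form $Q[\varphi](x,a,w)$ in $\varphi$ such that, for admissible $F$,
\[
\cI[F](x,w)=Q[F](x,F(x),w)+O(\delta^3\br w^K).
\]
The function $Q[F]$ and its first derivatives in $(a,w)$ are $O(\delta^2\br w^K)$.
\item \emph{Property 3.} Put $Q_m[\varphi](y,a)=\E Q[\varphi](y+aT_m,a,w_m)$. For balanced noise, $g_m=Q_m[f_N]$ satisfies \eqref{g} with $\eps=\delta^2$ and $\kappa=1/4$.
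\end{itemize}

We derive \eqref{key} from these properties before proving them. Let $H_k,M_k$ correspond to $F=\rho_kf_N$. Let $\Phi_k$ be the corresponding $\Phi$, evaluated along the algorithm from time $k$. Sum \eqref{id} over $N\le k<n$. By Property 1, the left side telescopes to $x_n-x_N+O(\sqrt N)$ in $L^2$. By \eqref{y}, the right side is
\[
\sum_kM_k(y_k)\big[a_k\sigma W_k+(\Phi_k-\E_k\Phi_k)+\mu_k+\E_k\Phi_k\big].
\]
The first two terms are martingale differences along each residue class modulo $s+1$, so they contribute $O(\sqrt N)$. The third contributes $\sum_k\mu_k+O(N\delta^{1/2}\beta)$.

For the fourth, use \eqref{dens}. Replacing $\rho_{k+j}$ by $\rho_k$ costs $O(\br{w_k}^K/N)$. After that, $\Phi$ and its $W$-derivatives are bounded by $\delta$ times a polynomial, so removing $\boldsymbol\mu$ costs $O(\delta\beta\log^KN)$ in $L^2$. Property 2 then gives
\[
\|M_k(y_k)\E_k\Phi_k-\zeta_k\|\lesssim\delta^3+\delta^{1/2}\beta,\qquad\zeta_k=L_kQ[f_N](x_k,a_k,w_k),\quad L_k=\rho_k^2M_k(y_k).
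\]
By the three properties, \eqref{freeze} and \eqref{Z2}, Lemma~\ref{avg} applies with $\nu=\delta^2+\beta$. It gives
\[
\Big\|\sum_k\zeta_k\Big\|\lesssim\delta^2N^{3/4}+N\delta^2(\delta+\delta^{-1}\nu)\lesssim N(\delta^3+\delta\beta).
\]
This proves \eqref{key} for $r=3$.

\medskip\noindent\emph{Proof of Property 1.}
Gaussian smoothing of a field satisfies the analogue of \eqref{U}, with $m^{-i/2}$ in place of $m^{-(1+i)/2}$. Since $\delta m^{\gamma/2}\le\delta^{1/2}$ for $m\le N$, we obtain
\begin{equation}\label{um}
|\nabla^iu_m|\lesssim\delta m^{(\gamma-1-i)/2},\qquad i\ge0.
\end{equation}
The Jacobians $J_m=\partial_yz_m$ obey $J_{m+1}=(I+\nabla u_m(z_m))J_m$. Summing \eqref{um} gives $|z_m-y|\lesssim\sqrt m$, $|J_m-I|\lesssim\delta^{1/2}$, and $|\partial_y^iJ_m|\lesssim\delta$ for $i\ge1$. It also gives
\[
|M(y)-M(\tilde y)|\lesssim\sum_m\delta m^{\gamma/2-1}\min\{1,|y-\tilde y|/\sqrt m\}\lesssim\delta|y-\tilde y|^\gamma.
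\]
For $F=\rho f_N$, the derivative $\partial_\rho u_m$ satisfies \eqref{um} too. Differentiating the two recursions gives $|\partial_\rho z_m|\lesssim\sqrt m$ and $|\partial_\rho J_m|\lesssim1$. \qed

\medskip\noindent\emph{Proof of Property 2.}
We first differentiate with respect to the field. Take fields $\varphi_1,\dots,\varphi_j$, where $1\le j\le3$, and positive exponents with $b=b_1+\dots+b_j<1$. Replace an admissible $F$ by $F+\sum_l\tau_l\varphi_l$, and let $D=\partial_{\tau_1}\cdots\partial_{\tau_j}$ at $\tau=0$. Put
\[
\eps=\prod_l|\varphi_l|_{x,b_l},\qquad\Lambda_m=\eps\br{y-x}^bm^{b/2}.
\]
By \eqref{U} and the chain rule, $|\nabla^lDu_m(z)|\lesssim\Lambda_mm^{-(1+l)/2}$ whenever $|z-y|\lesssim\sqrt m$. We claim that for all $i,l\ge0$,
\[
|\partial_y^iDz_m|\lesssim\Lambda_m\sqrt m,\qquad|\partial_y^iD\{(\nabla^lu_m)(z_m)\}|\lesssim\Lambda_mm^{-(1+l)/2},\qquad|\partial_y^iDJ_m^{\pm1}|\lesssim\Lambda_m.
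\]
Use induction on the number of derivatives, noting that $\Lambda_m$ is a product over the directions $\varphi_l$. The differentiated recursion for $z_m$ is linear in the highest derivative. Its coefficients $I+\nabla u_m(z_m)$ have bounded products, and its forcing term is $O(\Lambda_mm^{-1/2})$. Summation gives the first bound, and the chain rule gives the second. For $J_m$ the forcing term is $O(\Lambda_m/m)$, whose partial sums are $O(\Lambda_m)$ because $b>0$. Differentiating the inverse completes the induction.

The recursion for $J_m$ also shows that
\begin{equation}\label{Gam}
\Gamma:=M^{-1}\nabla M=\sum_{m=s}^NJ_{m+1}^{-1}\,(\nabla^2u_m)(z_m)[J_m,J_m].
\end{equation}
After applying $\partial_y^iD$, the $m$th summand is $O(\eps\br{y-x}m^{(b-3)/2})$. This is summable, so the derivatives of $\Gamma$ are bounded independently of $N$.

The bounded matrix $\Pi$ solves $\partial_{\tilde y}\Pi(y,\tilde y)=\Pi(y,\tilde y)\Gamma(\tilde y)$ with $\Pi(y,y)=I$. By variation of constants along a segment, $D\Pi$ and its spatial derivatives are bounded by $\eps$ times a polynomial in $(y-x,\tilde y-x)$. In \eqref{dens} the field otherwise enters only through its values at the points $x+t_i$, and $|\varphi_l(x+t_i)|\le|\varphi_l|_{x,b_l}\br{t_i}$. Consequently
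\begin{equation}\label{DI}
|D\cI(x,w)|+|\partial_wD\cI(x,w)|\lesssim\eps\br w^K.
\end{equation}

Now expand $\cI[a+\tau\varphi]$ on $0\le\tau\le1$, where $a=F(x)$ and $\varphi=F-a$. All these fields are admissible. By \eqref{DI} with $b_l=\gamma$, the third derivative is $O(\delta^3\br w^K)$. At $\tau=0$ we have $\Phi\equiv0$ and $\partial_\tau H=\sum_{m=s}^NU_m[\varphi](\cdot,a)$. Since $\E U_m(y+a\sigma W_0,a)=U_{m+1}(y,a)$, the first derivative of $\cI$ at $\tau=0$ is
\[
\sum_{m=s}^N(U_{m+1}-U_m)(y_0,a)+U_s(y_0,a)=U_{N+1}(y_0,a)=O(\delta N^{(\gamma-1)/2})=O(\delta^3).
\]

At a constant field all $u_m$ vanish, so the derivative bounds hold there for every upper index in \eqref{Gam}. For any field $\varphi$, define $Q[\varphi](x,a,w)$ as the limit of
\[
\tfrac12\,\partial_\tau^2\,\cI[a+\tau(\varphi-\varphi(x))](x,w)\big|_{\tau=0}
\]
as that index tends to infinity. For $\varphi=F$, the tail beyond $N$ is $O(\delta^2N^{\gamma-1/2}\br w^K)$, which is within the allowed error.

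Finally, $\partial_a$ is a derivative in the direction of a constant field, to which we assign the exponent $1/12$. Since $\gamma+2/3+1/12<1$, \eqref{DI} shows that the symmetric bilinear form associated with $Q$ satisfies
\begin{equation}\label{bil}
|Q[\varphi,\psi]|+|\partial_aQ[\varphi,\psi]|+|\partial_wQ[\varphi,\psi]|\lesssim[\varphi]_{x,\gamma}\,[\psi]_{x,2/3}\,\br w^K.
\end{equation}
Taking $\varphi=\psi=F$ completes the proof. \qed

\medskip\noindent\emph{Proof of Property 3.}
We first show that $Q$ has mean zero on periodic gradient fields. Let $\varphi$ be a gradient field as in Lemma~\ref{vel}, and let $F=a+\tau\varphi$ with $\tau$ small. Then $u_m$ and its derivatives decay exponentially in $m$, so we can construct $H$ with upper index infinity. The function $H(y)-y$ is periodic and $M=I+O(\tau)$. The expansion above becomes
\[
\cI[F](x,w)=\tau^2Q[\varphi](x,a,w)+O(\tau^3\br w^K).
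\]

With $x_j$ taken on the torus, $(x_j,w_j)$ is a tight Feller chain, so it has an invariant law $\pi_\tau$. As $\tau\to0$, $\pi_\tau$ converges weakly to the product $\pi_0$ of the uniform and Gaussian laws, which is the only invariant law for $\tau=0$. The $w$-marginal does not depend on $\tau$, so continuous functions of polynomial growth pass to the limit. Stationary expectations in \eqref{id} give
\[
\E_{\pi_\tau}(x_1-x_0)=\E_{\pi_\tau}\{M(y_0)\cI[F](x_0,w_0)\}=\tau^2\int Q[\varphi]\,d\pi_0+o(\tau^2).
\]
The noise is balanced, so Lemma~\ref{vel} with $m=\lceil\log^2\tau\rceil$ shows that the left side is $O(\tau^3)$. Hence $\int Q[\varphi]\,d\pi_0=0$. By Fej\'er approximation and \eqref{bil}, this extends to the gradient of every periodic $C^1$ potential. For such $\varphi$ and every $a$, the function $Q_s[\varphi](\cdot,a)$ therefore has mean zero over a period.

The summand $a\sigma W_0$ of $aT_s$ is independent of $w_s$. We can thus differentiate $Q_s$ in $a$ by differentiating its Gaussian density, without differentiating $Q$ in $x$. Let $\bar Q$ denote either $Q_s$ or $\partial_aQ_s$. In both cases $\bar Q$ has the mean zero property. Since $[\varphi]_{y+t,b}\le2\br t^b[\varphi]_{y,b}$, \eqref{bil} gives
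\[
|\bar Q[\varphi,\psi](y)|\lesssim[\varphi]_{y,\gamma}\,[\psi]_{y,2/3}.
\]

We now pass to $f_N$, which is not periodic. Take any point as origin, and write $\varphi=f_N-f_N(0)=\nabla\Psi$ with $\Psi(0)=0$. Let $\chi$ be smooth and supported in $[-1,1]^d$, with $C^2$ norm at most one. For $\ell\ge1$ put $\chi_\ell=\chi(\cdot/\ell)$. Let $\tilde\varphi$ be the periodic extension of $\nabla(\chi_\ell\Psi)$ from the cell $[-2\ell,2\ell]^d$. For $y$ in this cell, set $\psi=\tilde\varphi-\chi_\ell(y)\varphi$.

On $[-3\ell,3\ell]^d$ we have $|\varphi|\lesssim\delta\ell^\gamma$ and $|\Psi|\lesssim\delta\ell^{1+\gamma}$. Hence
\[
|\psi(y+t)-\psi(y)|\lesssim\begin{cases}\delta\ell^{\gamma-1}|t|,&|t|\le\ell,\\ \delta|t|^\gamma,&|t|>\ell.\end{cases}
\]
So $[\psi]_{y,\gamma}\lesssim\delta$ and $[\psi]_{y,2/3}\lesssim\delta\ell^{\gamma-2/3}\le\delta\ell^{-1/2}$. It follows that
\[
\bar Q[\tilde\varphi](y)-\chi_\ell(y)^2\,\bar Q[f_N](y)=\bar Q[\psi+2\chi_\ell(y)\varphi,\psi](y)=O(\delta^2\ell^{-1/2}).
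\]
Integrating over the cell proves, for $g=\chi^2$, that
\begin{equation}\label{loc}
\Big|\ell^{-d}\int g(y/\ell)\,\bar Q[f_N](y)\,dy\Big|\lesssim\delta^2\ell^{-1/2}.
\end{equation}
Polarization extends \eqref{loc} to products $g=\chi_1\chi_2$. A partition of unity then extends it, uniformly, to $g$ in bounded subsets of Schwartz space.

For $m\ge2s$, $Q_m$ is the convolution of $Q_s$ with the Gaussian density of covariance $(m-s)a\sigma\sigma'a'$. Apply \eqref{loc} with $\ell=\sqrt m$ to this density and to its derivatives in $y$ and $a$. This proves Property 3, and with it Theorem~\ref{upper}. \qed

\section{Proof of Theorem~\ref{lower}}
We first find a periodic gradient field with nonzero velocity of order $r$. Let $e_1,\dots,e_d$ be the standard basis.

\begin{lemma}\label{ratchet}
For every correlated noise satisfying {\rm(A2)}, there are an invertible matrix $a$ and a trigonometric polynomial $h:\R\to\R^d$, with mean zero and $h(0)=0$, such that $e_1'v_r(a)\ne0$ for the gradient field $\varphi(x)=e_1h(x^1)'$.
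\end{lemma}
\begin{proof}
In each case we choose a vector $\eta\ne0$, and take any invertible $a$ with first row $\eta'$.

If $r=2$, choose $\eta,j,l$ with $\cK(\eta)_{jl}\ne\cK(\eta)_{lj}$, and put $h(x)=e_j\sin x+e_l(\cos x-\cos2x)$. By \eqref{v2}, $e_1'v_2(a)=\frac12(\cK(\eta)_{jl}-\cK(\eta)_{lj})\ne0$.

Let $r=3$. Some scalar sequence $Y_n=\eta'X_n$ is correlated. Otherwise $V_j=jR_0$, and Proposition~\ref{sep} would make the noise separable and hence independent. Normalize $\E Y_0^2=1$. For the rest of this proof, let $S_j$ and $V_j$ be the partial sums of $Y$ and their variances. Put $p_j=\sum_{i=1}^j\E Y_iY_0$, so that
\[
p_0=0,\qquad V_{j+1}-V_j=1+2p_j.
\]
We claim that the following function of $u>0$ is not identically zero:
\begin{align*}
\Upsilon(u)&=\sum_{j\ge1}\E\{Y_0^2Y_j\sin(uS_j)\}\\
&=\sum_{j\ge1}\Big(u\big[p_j+2(p_j-p_{j-1})(1+p_{j-1})\big]-u^3p_j(1+p_{j-1})^2\Big)e^{-u^2V_j/2}.
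\end{align*}
Suppose it is. The $V_j$ need not be distinct, but they grow linearly. Letting $u\to\infty$ and treating their values in increasing order, we get for every level $v$
\begin{equation}\label{lev}
\sum_{j:V_j=v}p_j(1+p_{j-1})^2=0,\qquad\sum_{j:V_j=v}\big[p_j+2(p_j-p_{j-1})(1+p_{j-1})\big]=0.
\end{equation}
For $j\ge q$ we have $p_j=p_q>-1/2$, and high levels are visited at most once. So $p_q=0$.

Call $j\ge1$ \emph{active} if $(p_{j-1},p_j)\ne(0,0)$. There are finitely many active indices, and at least one. Let $v$ be the largest $V_j$ among them, and consider any $j$ with $V_j=v$. If $p_j\ne0$, then $j+1$ is active, so $V_{j+1}\le v$ and $p_j\le-1/2$. If $p_{j-1}\ne0$, then $j-1$ is active, so $V_{j-1}\le v$ and $p_{j-1}\ge-1/2$. The first identity in \eqref{lev} now forces $p_j=0$ at every visit to $v$.

After such a visit the variance rises to $v+1$. No index above level $v$ is active, so it keeps rising. Thus $v$ is visited exactly once, by an active $j$ with $p_j=0$. The second identity in \eqref{lev} reads $p_{j-1}(1+p_{j-1})=0$, which contradicts $0\ne p_{j-1}\ge-1/2$. This proves the claim.

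Drop the normalization and rescale $\eta$ so that $\Upsilon_0=\sum_j\E\{Y_0^2Y_j\sin S_j\}\ne0$. For a large integer $L$, take
\[
h=\eta h_0,\qquad h_0(x)=\sin x+\sin Lx+\sin(L+1)x.
\]
The first coordinate of the chain of $a+\tau\varphi$ has increments $(1+\tau h_0(x_j^1))Y_j$. In the proof of Lemma~\ref{vel}, each closed cubic term uses the frequencies $\pm(1,L,-L-1)$ in some order.

Consider a term in which some $|\omega_j|\ge L$, and take the last such $j$. All later frequencies have modulus one, so the coefficient of $W_j$ in the phase is $\omega_jA_0'\eta+O(1)$. The variance of the phase is thus at least $cL^2$. It is also at least $c(\ell-3q)$, where $\ell$ is the length. Such terms sum to $O(L^Ke^{-cL^2})$.

The remaining terms start from the summand $\sin x$ of $h_0$, and use both large frequencies at a single marked step. Their sum is
\[
-\frac12\sum_{j\ge1}\frac1{2\pi}\int_0^{2\pi}h_0(x)^2\,\E\{Y_0^2Y_j\sin(x+S_j)\}\,dx=-\frac{\Upsilon_0}4.
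\]
Here we used that $\E\{Y_0^2Y_j\cos S_j\}=0$ and that $h_0(x)^2\cos x$ has mean $1/2$. So $e_1'v_3(a)\ne0$ for large $L$.
\end{proof}

Take $a$ and $\varphi$ from Lemma~\ref{ratchet}. By continuity there is $c_1\in(0,1)$ such that $e_1'v_r(\rho a)$ has one sign and is bounded away from zero for $1/(1+c_1)\le\rho\le1$. Choose positive integers with $N_{j+1}\ge\exp(N_j)$, and set
\begin{equation}\label{f}
f(\theta)=a+\sum_{j\ge1}N_j^{-\gamma}\varphi(N_j\theta).
\end{equation}
This is a gradient field with $f(0)=a$. It satisfies (A3) because $\sum_jN_j^{-\gamma}\min\{1,N_j|t|\}\lesssim|t|^\gamma$.

Fix a large $N=N_j$ and put $\delta=N^{-\gamma}$. In \eqref{f}, the sum of the earlier terms vanishes at $0$ and has Lipschitz constant $O(\log N)$. The sum of the later terms is $O(1/N)$. Let $N\le n\le(1+c_1)N$. Comparing $\theta_n$ with $\theta_{n-q}$ in the earlier terms gives
\[
\E f(\theta_n)X_n=\delta\,\E\varphi(N\theta_n)X_n+O(N^{-1}\log N).
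\]

Put $\rho=N/n$ and $m=\lceil\log^2N\rceil$. Let $\bar x_k$ be the chain of $\rho(a+\delta\varphi)$ started at $\bar x_{n-m}=N\theta_{n-m}$. Outside a negligible event the projection is inactive. Then $N\theta_k$ obeys the same recursion as $\bar x_k$, up to an error per step of at most $K(m/N+|\theta_k|\log N)\br{X_k}$.

These errors are amplified by at most $\prod_{k=n-m}^{n-1}(1+K\delta|X_k|)$, which is bounded in every $L^p$. Theorem~\ref{upper} gives $\|\theta_k\|\lesssim\delta^r$. By the Cauchy--Schwarz inequality,
\[
\delta\,\E|\varphi(N\theta_n)-\varphi(\bar x_n)|\,|X_n|\lesssim\delta^{r+1}\log^KN.
\]
Apply Lemma~\ref{vel} with $\tau=\rho\delta$, recalling that $v_2=0$ when $r=3$. Uniformly in $n$,
\[
\E f(\theta_n)X_n=\rho^{r-1}\delta^rv_r(\rho a)+o(\delta^r).
\]

The means $b_n=\E\theta_n^1$ therefore satisfy
\[
b_{n+1}-b_n=\frac{-2b_n+d_n}{n},\qquad N\le n\le(1+c_1)N,
\]
where the $d_n$ have one sign and $|d_n|\ge c\delta^r$. Choose $n_1$ and $n_2$ to minimize $|b_n|$ in the first and last thirds of this window. Summing between them gives
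\[
\delta^r\lesssim|b_{n_1}|+|b_{n_2}|+\frac1N\sum_{n=N}^{2N}|b_n|\lesssim\frac1N\sum_{n=N}^{2N}|b_n|.
\]
Hence $\sum_{n=N}^{2N}b_n^2\ge cN\delta^{2r}=cN^{1-2r\gamma}$ for all large $N=N_j$. \qed

\end{document}
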